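# Size-Independent Stability Margins for Spreading Processes over Time-Varying Networks with Independent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearized SIS model in continuous time on networks whose links switch independently according to irreducible aggregated Markov processes. Ogura and Preciado proved almost sure stability when the time-averaged system is stable with a sufficient margin. Outside a trivial case, their margin is at least of order $\sqrt{\Delta\log n}$, where $n$ is the number of nodes and $\Delta$ measures the largest variance of a weighted degree. For networks with independent arcs, we replace it by $\min\{20\bar\beta^2\tau,\ \bar\beta\sqrt{20\log n}\}$, where $\bar\beta$ is the largest infection rate and $\tau$ bounds the time a link needs to forget its state. The first quantity involves neither the size nor the degrees, and the second requires no knowledge of the switching laws. Their minimum has the optimal order when $n$ and $\bar\beta\tau$ are large. For networks with independent undirected edges, we confine the Lyapunov exponent to an interval of length $O(\min\{\Delta\tau,\sqrt\Delta\}+\bar\beta^2\tau)$ and show that both terms are needed. All the conditions use $n\times n$ matrices.

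## 1 Introduction

Whether an infection dies out in a contact network depends on how the network is wired. On a static graph, the largest eigenvalue of the adjacency matrix gives a sufficient condition for fast extinction [2], [3]. Real contacts, however, are formed and broken while the infection spreads, and their durations are often far from exponential [4].

Ogura and Preciado [1] modeled this situation by letting each link follow an independent aggregated Markov process. They bounded the growth rate of the linearized epidemic by the expected matrix measure of a snapshot of the network, and estimated this expectation with a matrix concentration inequality [5]. The resulting conditions ask the time-averaged system to be stable with a margin. This margin grows with the size of the network and with the variance of its degrees, however quickly the links switch.

Matrix concentration has since been sharpened considerably [6]–[9], and the newer inequalities can be inserted into the argument of [1]. They cannot remove the loss incurred by passing to snapshots. As we show in Section 4, this loss is unbounded on sparse networks and can be a power of $n$ on directed ones. Other work uses the dynamics of the network. Fast-switching limits and expansions of the Lyapunov exponent are available for a fixed system [10], [11], and thresholds have been derived under commutation assumptions [12]. Fast extinction on arbitrarily large networks is known for particular evolving random graphs [13], [14]. We are not aware of size-independent margins of the kind proved here for general averaged networks and general aggregated Markov links.

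In this paper, we first treat independent arcs and improve [1, Theorem 3.2] to a margin that is free of both the size and the variance. Second, we treat independent undirected edges and remove the size from the margin of [1, Theorem 3.4]. Third, we construct networks on which the orders of the new margins are attained.

The directed result rests on a comparison of infection paths with two self-interacting random walks, one running forward and one backward in time. Combining the two directions of time is a classical device [15], and square roots of ratios of occupation times appear as jump rates in the vertex-reinforced jump process [16]. The construction that makes each walk pay for the other's repeated use of an arc is, to our knowledge, new. The undirected result uses a resolvent bound of Lehner's type [17], proved with creation and annihilation operators in the spirit of [9]. Its lower bound is an averaging inequality of a known kind [18], [19].

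Section 2 sets up the model and Section 3 states the results. Section 4 evaluates them on examples, and Section 5 contains the proofs.

## 2 Preliminaries and Problem Statement

### 2.1 Notation

For a square matrix $M$, let $\eta(M)$ be the largest real part of an eigenvalue, and let $\mu(M)=\eta(M+M^\top)/2$ be the matrix measure. A matrix is *Metzler* if it has no negative entry off the diagonal. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf 1$ for the all-ones vector, and $\mathrm e$ for Euler's number. Throughout, $n\ge2$.

### 2.2 Aggregated-Markovian Random Graph Processes

We use the models of [1]. The network has adjacency matrix $A(t)$ with zero diagonal, and $A_{ij}(t)=1$ means that node $j$ can infect node $i$ at time $t$. Each *link* $\ell$ has a state $a_\ell(t)\in\{0,1\}$ that is a function of an irreducible finite Markov process $\theta_\ell$. The processes $\theta_\ell$ are independent, and constant links are allowed.

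- In an *arc-independent* (AMAI) network, the links are the arcs $j\to i$.
- In an *edge-independent* (AMEI) network, the links are the unordered pairs $\{i,j\}$, and $A(t)$ is symmetric.

Expectations refer to the stationary network. We put $\bar a_\ell=E[a_\ell(t)]$ and $\bar A=E[A(t)]$.

**Definition 2.1.** A number $\tau>0$ is a *memory time* of the network if

$$
\Pr\bigl(a_\ell(t)=1\mid\theta_\ell(0)=\vartheta\bigr)\le \bar a_\ell+(1-\bar a_\ell)\,\mathrm e^{1-t/\tau}
$$

for every link $\ell$, every $t\ge0$, and every state $\vartheta$ in which $\ell$ is present.

The inequality is automatic for $t\le\tau$. Since irreducible finite Markov processes converge exponentially fast, every network above has a memory time. Reversibility is not required. For two-state links with activation rates $u_\ell$ and deactivation rates $v_\ell$, one can take $\tau=\max_\ell (u_\ell+v_\ell)^{-1}$.

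### 2.3 Problem Statement

Node $i$ has infection rate $\beta_i>0$ and recovery rate $\delta_i>0$. Let $B=\operatorname{diag}(\beta_i)$, $D=\operatorname{diag}(\delta_i)$ and $\bar\beta=\max_i\beta_i$. Given the trajectory of the network, the infection probabilities of the SIS process are bounded above by the solution of

$$
\Sigma:\quad \dot p(t)=(BA(t)-D)\,p(t).
$$

Let $\Phi(t)$ be the transition matrix of $\Sigma$, which is entrywise nonnegative. For positive integers $m$, define

$$
\lambda=\lim_{t\to\infty}\frac{\log\|\Phi(t)\|}{t},\qquad
\lambda_m=\limsup_{t\to\infty}\frac{\log E\|\Phi(t)\|^m}{mt}.
$$

By the subadditive ergodic theorem [20], $\lambda$ exists almost surely and is deterministic. Jensen's inequality gives $\lambda\le\lambda_1\le\lambda_m$.

Every initial state of the network has positive stationary probability. Hence $\Sigma$ is almost surely exponentially stable in the sense of [1] exactly when $\lambda<0$, and its decay rate is then $-\lambda$. Our problem is to bound $\lambda$ in terms of

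$$
\bar\mu=\mu(B\bar A-D),\qquad \bar\eta=\eta(B\bar A-D),
$$

with an error that does not grow with the network.

## 3 Stability of Spreading Processes in Random Graph Processes

### 3.1 Stability Conditions: Size-Dependent Margins

We first record what the conditions of [1] require. Put $V_{ij}=\bar A_{ij}(1-\bar A_{ij})$ and

$$
\Delta_1=\max_i\sum_j(\beta_i^2V_{ij}+\beta_j^2V_{ji}),\qquad
\Delta_2=\max_i\sum_j\beta_i\beta_jV_{ij}.
$$

We set aside the trivial case in which stability can be certified with all possible links permanently present. That is, we suppose $\mu(B\operatorname{sgn}\bar A-D)\ge0$ for arcs and $\eta(B\operatorname{sgn}\bar A-D)\ge0$ for edges. The hypotheses of [1, Theorems 3.2 and 3.4] then imply, respectively,

$$
\bar\mu<-\sqrt{\tfrac12\Delta_1\log n},\qquad \bar\eta<-\sqrt{2\Delta_2\log n}. \tag{1}
$$

Indeed, their tail function satisfies $\kappa(s)\ge n\exp(-s^2/(2\Delta))$, so $s_0=\kappa^{-1}(1)\ge\sqrt{2\Delta\log n}$. Their constants satisfy $2c_1\ge-s_0$ and $c_2\ge-s_0$. The two functions they maximize are therefore smaller than $-s_0/2$ and $-s_0$.

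### 3.2 Stability Analysis: Size-Independent Margins

Our main result concerns independent arcs.

**Theorem 3.1.** *Every AMAI network with memory time $\tau$ satisfies*

$$
\lambda\le\bar\mu+\min\bigl\{20\bar\beta^2\tau,\ \bar\beta\sqrt{20\log n}\bigr\}. \tag{2}
$$

*In particular, $\Sigma$ is almost surely exponentially stable if the right side is negative. Moreover, for every positive integer $m$ and every $t\ge0$,*

$$
E\bigl[(\mathbf 1^\top\Phi(t)\mathbf 1)^m\bigr]^{1/m}\le n\exp\bigl((\bar\mu+20m\bar\beta^2\tau)\,t\bigr). \tag{3}
$$

*Proof.* See Subsection 5.2.

The variance $\Delta_1$, which can be of order $\bar\beta^2n$, does not appear in (2). The second quantity in the minimum uses only the data used in [1]. It is already smaller than the margin in (1) when $\Delta_1>40\bar\beta^2$. For small $\Delta_1$ and slow switching, the condition of [1] can still be the better one.

A change of coordinates replaces the matrix measure by the spectral abscissa.

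**Corollary 3.2.** *Consider an AMAI network with memory time $\tau$. If $\bar A$ is symmetric, put $\hat\beta=\bar\beta$. Otherwise, assume that $\bar A$ is irreducible, let $u$ and $v$ be positive left and right Perron vectors of $B\bar A-D$, and put*

$$
\hat\beta=\max_{\bar A_{ij}>0}\beta_i\sqrt{\frac{u_iv_j}{v_iu_j}}.
$$

*Then*

$$
\lambda\le\bar\eta+\min\bigl\{20\hat\beta^2\tau,\ \hat\beta\sqrt{20\log n}\bigr\}.
$$

*If every nonconstant link is a two-state Markov process, then also $\bar\eta\le\lambda_m\le\bar\eta+20m\hat\beta^2\tau$.*

*Proof.* See Subsection 5.2.

**Remark 3.3.** Suppose that $\gamma=-\bar\mu-20\bar\beta^2\tau>0$. By (3), the exact SIS process on the stationary AMAI network survives to time $t$ with probability at most $n\mathrm e^{-\gamma t}$. Its mean extinction time is therefore at most $(1+\log n)/\gamma$.

In an undirected network, the infection can return along the edge by which it arrived. We measure this effect, for $s>0$, by

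$$
\Gamma(s)=\mathrm e\,\max_i\sum_j\beta_i\beta_jV_{ij}\,\Bigl[\bigl((\bar\eta+s)I-B\bar A+D\bigr)^{-1}\Bigr]_{jj}.
$$

**Theorem 3.4.** *Every AMEI network with memory time $\tau$ satisfies*

$$
\bar\eta\le\lambda\le\lambda_1\le\bar\eta+\inf_{r\ge0}\Bigl\{r+\Gamma\Bigl(r+\frac1{4\tau}\Bigr)\Bigr\}+16\bar\beta^2\tau. \tag{4}
$$

*In particular,*

$$
0\le\lambda-\bar\eta\le\min\bigl\{11\Delta_2\tau,\ \sqrt{11\Delta_2}\bigr\}+16\bar\beta^2\tau. \tag{5}
$$

*If $\beta_i=\beta$ and $\delta_i=\delta$ for all $i$, and all rows of $\bar A$ have sum $d>0$, then*

$$
0\le\lambda-(\beta d-\delta)\le3\beta+27\beta^2\tau. \tag{6}
$$

*Proof.* See Subsection 5.3.

### 3.3 Sharpness of the Margins

**Proposition 3.5.** *Let $\beta_i=\beta$ and $\delta_i=\delta$ for all $i$.*

*(a) There are absolute constants $c,C>0$ with the following property. Whenever $\min\{\beta\tau,\sqrt{\log n}\}\ge C$, there are an AMAI network and an AMEI network, each with $n$ nodes, memory time $\tau$ and symmetric $\bar A$, for which $\bar\mu=\bar\eta$ and*

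$$
\lambda\ge\bar\eta+c\min\bigl\{\beta^2\tau,\ \beta\sqrt{\log n}\bigr\}.
$$

*(b) Let $3\le d<N$. Consider an undirected star with $N$ leaves and two-state edges with $\bar a_\ell=d/N$ and $u_\ell+v_\ell=1/\tau$. Then*

$$
\lambda\ge\bar\eta+\tfrac1{36}\min\bigl\{\Delta_2\tau,\sqrt{\Delta_2}\bigr\}-\beta d/\sqrt N.
$$

*Proof.* See Subsection 5.4.

Part (a) shows that (2) has the optimal order in $n$ and $\tau$ jointly, once $n$ and $\beta\tau$ are large. Its construction has $\Delta_2=O(\beta^3\tau)$, so it also shows that the last term of (5) is needed. Letting $N\to\infty$ in (b), with $d$ large, shows that the first term of (5) is needed. In particular, Theorem 3.1 fails for undirected edges.

## 4 Numerical Examples

The figures below are evaluations of the stated bounds. All rates are homogeneous.

**Example 4.1 (Uniform contacts).** Let $\bar A_{ij}=d/(n-1)$ for $i\ne j$, with $d=100$. The table shows how large $\delta/\beta$ must be for each result to certify stability. The rows for [1] are the lower estimates given by (1). The assumption $\delta\tau\le1$ says that links forget their state within a mean infectious period.

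| Links | Result | $n=10^4$ | $n=10^6$ | $n=10^8$ |
|---|---|---|---|---|
| Arcs | [1, Theorem 3.2] needs more than | 130.1 | 137.1 | 142.9 |
| Arcs | (2), any switching law | 113.6 | 116.7 | 119.2 |
| Arcs | (2), $\delta\tau\le1$ | 100.2 | 100.2 | 100.2 |
| Edges | [1, Theorem 3.4] needs more than | 142.7 | 152.5 | 160.6 |
| Edges | (6), $\delta\tau\le1$ | 103.3 | 103.3 | 103.3 |

For edges, (6) also shows that $\delta/\beta>100$ is necessary.

**Example 4.2 (The limit of snapshot bounds).** The proofs in [1] establish $E[\mu(\beta A(0)-\delta I)]<0$, and a sharper concentration inequality could at best verify this same condition. If some node has $k$ outgoing arcs present, then $\mu(A(0))\ge\sqrt k/2$.

In Example 4.1, the maximum degree tends to infinity in probability as $n\to\infty$. Every snapshot bound therefore requires $\delta/\beta\to\infty$.

The loss can be much larger. Take a star with $N$ leaves and independent arcs in both directions, each present with probability $N^{-1/2}$. Then $\mu(\bar A)=1$, while the center has about $\sqrt N$ outgoing arcs present. Snapshot bounds require $\delta/\beta\ge(\frac12-o(1))N^{1/4}$. Theorem 3.1 requires only $\delta/\beta>1+\sqrt{20\log(N+1)}$, and only $\delta/\beta>5$ when $\delta\tau\le1$.

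## 5 Proofs of Main Results

### 5.1 Preliminary Estimates

Conjugating $\Sigma$ by a positive diagonal matrix $\operatorname{diag}(s_i)$ changes neither $\lambda$ nor $\lambda_m$. It replaces the weight $\beta_i$ of the link $j\to i$ by $b_{ij}=\beta_is_j/s_i$. We therefore work with

$$
M(t)=(b_{ij}A_{ij}(t))_{ij}-D,\qquad \bar M=E[M(t)],
$$

and keep the symbol $\Phi$ for the transition matrix.

**Lemma 5.1.** *For every $T>0$ and every node $o$,*

$$
T^{-1}E[\log\Phi_{oo}(T)]\le\lambda\le T^{-1}\log E[\mathbf 1^\top\Phi(T)\mathbf 1].
$$

*Proof.* Write $\Phi(kT)$ as a product of $k$ transition matrices over consecutive periods of length $T$. These nonnegative matrices form a stationary ergodic sequence. The norm of their product is at least the product of their $(o,o)$ entries, and at most the product of their entry sums. Apply the ergodic theorem to the logarithms, and then Jensen's inequality to the upper bound. ∎

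A *path* is a piecewise constant map $\omega$ from $[0,T]$ to the nodes, with finitely many jumps. Let $d\omega$ denote summation over the sequence of nodes together with Lebesgue integration over the ordered jump times. This measure is invariant under time reversal. Iterating the variation-of-constants formula gives

$$
\mathbf 1^\top\Phi(T)\mathbf 1=\int\exp\Bigl(-\int_0^T\delta_{\omega(t)}dt\Bigr)\prod_{(\ell,t)}b_\ell\, a_\ell(t)\;d\omega, \tag{7}
$$

where the product runs over the jumps of $\omega$, and $\ell$ is the link crossed at time $t$.

For $t_1<\dots<t_k$, conditioning successively on the states $\theta_\ell(t_r)$ gives

$$
E\prod_{r=1}^ka_\ell(t_r)\le\bar a_\ell\prod_{r=1}^{k-1}\min\bigl\{1,\ \bar a_\ell+(1-\bar a_\ell)\mathrm e^{1-(t_{r+1}-t_r)/\tau}\bigr\}. \tag{8}
$$

### 5.2 Proof of Theorem 3.1 and Corollary 3.2

Both results follow from the next proposition.

**Proposition 5.2.** *Consider an AMAI network in which $b_\ell\le b$ whenever $\bar a_\ell>0$. Let $\varphi:[0,\infty)\to[0,1]$ be nonincreasing, and suppose that*

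$$
E\prod_{r=1}^ka_\ell(t_r)\le\bar a_\ell\prod_{r=1}^{k-1}\min\{1,\ \bar a_\ell+\varphi(t_{r+1}-t_r)\} \tag{9}
$$

*for all arcs $\ell$ and all $t_1<\dots<t_k$. Put $\Psi=\iint_{0<s<t<T}\varphi(t-s)\,ds\,dt$. Then, for every positive integer $m$,*

$$
E\bigl[(\mathbf 1^\top\Phi(T)\mathbf 1)^m\bigr]\le n^m\exp\bigl(m\,\mu(\bar M)\,T+10m^2b^2\Psi\bigr).
$$

*Proof.* Rescale time so that $b=1$. Put $c_\ell=b_\ell\bar a_\ell\le1$, and discard the arcs with $c_\ell=0$.

**Step 1: path weights.** Let $\omega$ now denote an $m$-tuple of paths, which we call walkers, and let $d\omega$ be the product measure. Outside a null set, all jump times are distinct and lie in $(0,T)$. Let $\chi_i(t)$ be the number of walkers at node $i$ at time $t$, and let $L_i=\int_0^T\chi_i$.

If the arc $\ell$ is crossed at times $t_1<\dots<t_k$, put

$$
W_\ell=c_\ell\prod_{r=1}^{k-1}\min\{1,\ c_\ell+\varphi(t_{r+1}-t_r)\}.
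$$

If it is never crossed, put $W_\ell=1$. By (7), (9) and the independence of the arcs,

$$
E\bigl[(\mathbf 1^\top\Phi(T)\mathbf 1)^m\bigr]\le\int \exp\Bigl(-\sum_i\delta_iL_i\Bigr)\prod_\ell W_\ell\;d\omega. \tag{10}
$$

We will dominate the integrand by a multiple of the geometric mean of two path densities.

Taking a Perron vector on each irreducible block of $\bar M+\bar M^\top$ gives a positive vector $w$ with $(\bar M+\bar M^\top)w\le2\mu(\bar M)w$. For an arc $\ell=(j\to i)$, define

$$
q_\ell^+=c_\ell\, w_i/w_j,\qquad q_\ell^-=c_\ell\, w_j/w_i.
$$

Then $q_\ell^+q_\ell^-=c_\ell^2$, and every node $i$ satisfies

$$
\sum_{\ell\text{ leaving }i}q_\ell^++\sum_{\ell\text{ entering }i}q_\ell^-\le2\bigl(\mu(\bar M)+\delta_i\bigr). \tag{11}
$$

**Step 2: a forward and a backward process.** Fix an arc $\ell=(j\to i)$ and drop its subscript. Its crossing times cut $[0,T]$ into intervals. On one such interval $J=(t_-,t_+)$, define

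$$
\begin{aligned}
x^+(t)&=\int_{t_-}^t\chi_j, & y^+(t)&=\int_{t_-}^t\chi_i, & g^+(t)&=\int_{t_-}^t\varphi(t-s)\chi_i(s)\,ds,\\
x^-(t)&=\int_t^{t_+}\chi_i, & y^-(t)&=\int_t^{t_+}\chi_j, & g^-(t)&=\int_t^{t_+}\varphi(s-t)\chi_j(s)\,ds,
\end{aligned}
$$

and

$$
\begin{aligned}
h^+(t)&=\sqrt{\mathrm e}\;\varphi(t-t_-)\min\Bigl\{\sqrt{y^+(t)/x^+(t)},\ 2/q^-\Bigr\},\\
h^-(t)&=\sqrt{\mathrm e}\;\varphi(t_+-t)\min\Bigl\{\sqrt{y^-(t)/x^-(t)},\ 2/q^+\Bigr\}.
\end{aligned}
$$

A ratio with zero denominator is read as zero. We make two exceptions: $h^+=0$ if $t_-=0$, and $h^-=0$ if $t_+=T$. Finally, set

$$
r^\pm(t)=q^\pm+\tfrac92\,g^\pm(t)+h^\pm(t),
$$

using these formulas on $(t_-,t_+]$ for $r^+$ and on $[t_-,t_+)$ for $r^-$.

The function $r_\ell^+(t)$ is bounded and depends only on the paths before time $t$. Hence there is a nonexplosive jump process in which each walker at the tail of $\ell$ crosses $\ell$ at rate $r_\ell^+(t)$. Its density with respect to $d\omega$ is

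$$
\pi^+(\omega)=\prod_{(\ell,t)}r_\ell^+(t)\;\exp\Bigl(-\sum_{\ell=(j\to i)}\int_0^Tr_\ell^+\chi_j\Bigr).
$$

Likewise, $r_\ell^-(t)$ depends only on the paths after time $t$. It defines a process that runs backward from time $T$ and crosses arcs from head to tail, with density

$$
\pi^-(\omega)=\prod_{(\ell,t)}r_\ell^-(t)\;\exp\Bigl(-\sum_{\ell=(j\to i)}\int_0^Tr_\ell^-\chi_i\Bigr).
$$

Each process has $n^m$ possible starting configurations, so

$$
\int\pi^+\,d\omega=\int\pi^-\,d\omega=n^m. \tag{12}
$$

**Step 3: estimates on one interval.** Put

$$
I_J=\iint_{t_-<s<t<t_+}\varphi(t-s)\chi_i(s)\chi_j(t)\,ds\,dt=\int_Jg^+\chi_j=\int_Jg^-\chi_i,
$$

$$
H_J^+=\int_Jh^+\chi_j,\qquad H_J^-=\int_Jh^-\chi_i,\qquad z_J^\pm=\min\{H_J^\pm,\tfrac12\}.
$$

We first claim that

$$
H_J^\pm\le z_J^\pm+2\mathrm e\,I_J. \tag{13}
$$

To see this, let

$$
U(t)=\int_{t_-}^t\varphi(s-t_-)\sqrt{y^+(s)/x^+(s)}\;\chi_j(s)\,ds.
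$$

Since $\varphi\le1$, $y^+$ is nondecreasing and $(x^+)'=\chi_j$, we have $U\le2\sqrt{x^+y^+}$. Therefore, almost everywhere,

$$
(U^2)'(t)\le4\varphi(t-t_-)\,y^+(t)\,\chi_j(t)\le4g^+(t)\chi_j(t),
$$

where the last step uses the monotonicity of $\varphi$. Thus

$$
H_J^+\le\sqrt{\mathrm e}\,U(t_+)\le2\sqrt{\mathrm eI_J}\le\tfrac12+2\mathrm eI_J.
$$

This gives (13) for $H_J^+$. The time-reversed argument gives it for $H_J^-$.

Next, the cap $2/q^+$ in the definition of $h^-$ gives $q^+H_J^-\le2\sqrt{\mathrm e}\,g^+(t_+)$. By convexity, $\mathrm e^z\le1+2(\sqrt{\mathrm e}-1)z$ on $[0,\frac12]$. Since $4\sqrt{\mathrm e}(\sqrt{\mathrm e}-1)<\frac92$, it follows that

$$
q^+\mathrm e^{z_J^-}\le q^++\tfrac92\,g^+(t_+).
$$

Using also $\mathrm e^{z_J^-}\le\sqrt{\mathrm e}$, and then arguing in the same way at $t_-$, we obtain

$$
r^+(t_+)\ge \mathrm e^{z_J^-}\Bigl(q^++\frac{h^+(t_+)}{\sqrt{\mathrm e}}\Bigr),\qquad
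r^-(t_-)\ge \mathrm e^{z_J^+}\Bigl(q^-+\frac{h^-(t_-)}{\sqrt{\mathrm e}}\Bigr). \tag{14}
$$

Suppose now that both ends of $J$ are crossing times. A walker is at $i$ just after $t_-$, and a walker is at $j$ just before $t_+$. Hence $\zeta=(\int_J\chi_i/\int_J\chi_j)^{1/2}$ is positive and finite. With $\phi=\varphi(t_+-t_-)$, the product of the two brackets in (14) is

$$
\bigl(q^++\phi\min\{\zeta,2/q^-\}\bigr)\bigl(q^-+\phi\min\{\zeta^{-1},2/q^+\}\bigr).
$$

If neither cap is active, this is at least $(c+\phi)^2$ by the Cauchy–Schwarz inequality. If a cap is active, it is at least $c^2+2\phi$. The number $\rho=\min\{1,c+\phi\}$ satisfies $\rho^2-c^2=(\rho-c)(\rho+c)\le2\phi$. So in both cases,

$$
r^+(t_+)\,r^-(t_-)\,\mathrm e^{-z_J^+-z_J^-}\ge\min\{1,\ c+\varphi(t_+-t_-)\}^2. \tag{15}
$$

**Step 4: multiplying the estimates.** Suppose that $\ell$ is crossed at $t_1<\dots<t_k$, with $k\ge1$.

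- On $J=(0,t_1)$ we have $z_J^+=0$, and (14) gives $r^+(t_1)\mathrm e^{-z_J^-}\ge q^+$.
- On $J=(t_k,T)$ we have $z_J^-=0$, and (14) gives $r^-(t_k)\mathrm e^{-z_J^+}\ge q^-$.
- On every other interval, (15) applies.

Since $q^+q^-=c^2$, multiplying these inequalities gives

$$
\prod_{a=1}^kr^+(t_a)\,r^-(t_a)\;\exp\Bigl(-\sum_J(z_J^++z_J^-)\Bigr)\ge W_\ell^2. \tag{16}
$$

If $\ell$ is never crossed, both sides of (16) equal one.

By (13) and the inequality $9+4\mathrm e<20$,

$$
\int_0^T(r^+\chi_j+r^-\chi_i)\le q^+L_j+q^-L_i+\sum_J\bigl(z_J^++z_J^-+20I_J\bigr). \tag{17}
$$

Because $\sum_{i,j}\chi_i(s)\chi_j(t)=m^2$, the sum of $I_J$ over all arcs and all their intervals is at most $m^2\Psi$. Combine (16) and (17) over all arcs, and use (11) and $\sum_iL_i=mT$. This gives

$$
\pi^+\pi^-\ge\Bigl(\prod_\ell W_\ell\Bigr)^2\exp\Bigl(-2m\,\mu(\bar M)T-2\sum_i\delta_iL_i-20m^2\Psi\Bigr).
$$

The integrand in (10) is therefore at most $\sqrt{\pi^+\pi^-}\,\exp(m\mu(\bar M)T+10m^2\Psi)$. The Cauchy–Schwarz inequality and (12) complete the proof. ∎

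*Proof of Theorem 3.1.* Take $b_{ij}=\beta_i$ and $b=\bar\beta$. By (8), hypothesis (9) holds with $\varphi(t)=\min\{1,\mathrm e^{1-t/\tau}\}$. This function has integral $2\tau$, so $\Psi\le2\tau T$. This proves (3), and hence $\lambda\le\bar\mu+20\bar\beta^2\tau$.

Hypothesis (9) also holds with $\varphi\equiv1$, for which $\Psi=T^2/2$. Lemma 5.1 then gives

$$
\lambda\le\bar\mu+\frac{\log n}{T}+5\bar\beta^2T.
$$

Choosing $T=\sqrt{\log n/(5\bar\beta^2)}$ completes the proof of (2). ∎

*Proof of Corollary 3.2.* If $\bar A$ is symmetric, take $s_i=\sqrt{\beta_i}$, which makes $\bar M$ symmetric. Otherwise take $s_i=\sqrt{v_i/u_i}$, so that the positive vector $(\sqrt{u_iv_i})_i$ is both a left and a right eigenvector of $\bar M$ for $\bar\eta$. In either case $\mu(\bar M)=\bar\eta$, and we may take $b=\hat\beta$. The preceding proof now gives the upper bounds.

A two-state link satisfies $\Pr(a_\ell(t)=1\mid a_\ell(0)=1)\ge\bar a_\ell$, and hence $E\prod_{r=1}^ka_\ell(t_r)\ge\bar a_\ell^k$. By (7), $E[\mathbf 1^\top\Phi(t)\mathbf 1]\ge\mathbf 1^\top \mathrm e^{t\bar M}\mathbf 1$. Therefore $\lambda_m\ge\lambda_1\ge\bar\eta$. ∎

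### 5.3 Proof of Theorem 3.4

Take $s_i=\sqrt{\beta_i}$. Then $b_{ij}=\sqrt{\beta_i\beta_j}\le\bar\beta$, the matrix $M(t)$ is symmetric, and $\eta(\bar M)=\bar\eta$.

**Step 1: the lower bound.** Let $v\ge0$ be a unit eigenvector of $\bar M$ for $\bar\eta$, and let $p(t)=\Phi(t)\mathbf 1$, which is positive. Since $v_i^2p_j/p_i+v_j^2p_i/p_j\ge2v_iv_j$,

$$
\frac d{dt}\sum_iv_i^2\log p_i\ge v^\top M(t)v.
$$

The sum on the left is at most $\log\|p(t)\|$. Integrating and applying the ergodic theorem gives $\lambda\ge v^\top\bar Mv=\bar\eta$.

**Step 2: comparison with a symmetric matrix.** Let $\mathcal H=\bigotimes_\ell\mathbb R^2$, with orthonormal basis vectors $\psi_F$ indexed by the sets $F$ of edges. Let $C_\ell\psi_F=\psi_{F\setminus\{\ell\}}$ if $\ell\in F$, and $C_\ell\psi_F=0$ otherwise. Put $N_\ell=C_\ell^\top C_\ell$, $N=\sum_\ell N_\ell$, $\alpha_\ell=\mathrm e(1-\bar a_\ell)$, and

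$$
R_\ell=\bar a_\ell I+\sqrt{\bar a_\ell\alpha_\ell}\,(C_\ell+C_\ell^\top)+(\alpha_\ell-\bar a_\ell)N_\ell.
$$

On the $\ell$-th factor, $R_\ell$ is the rank-one matrix $\xi\xi^\top$ with $\xi=(\sqrt{\bar a_\ell},\sqrt{\alpha_\ell})^\top$, and

$$
\xi^\top \mathrm e^{-tN_\ell/\tau}\xi=\bar a_\ell+\alpha_\ell \mathrm e^{-t/\tau}.
$$

Let $K_\ell$ be the adjacency matrix of the single edge $\ell$. On $\mathbb R^n\otimes\mathcal H$, define

$$
H=-D\otimes I-\tau^{-1}I\otimes N+\sum_\ell b_\ell K_\ell\otimes R_\ell.
$$

Expand $\langle\mathbf 1\otimes\psi_\emptyset,\ \mathrm e^{TH}(\mathbf 1\otimes\psi_\emptyset)\rangle$ in powers of the last sum. The result is the integral (7), with the product $\prod_ra_\ell(t_r)$ for each crossed edge replaced by

$$
\bar a_\ell\prod_{r=1}^{k-1}\bigl(\bar a_\ell+\alpha_\ell \mathrm e^{-(t_{r+1}-t_r)/\tau}\bigr).
$$

By (8) and independence, this integral is at least $E[\mathbf 1^\top\Phi(T)\mathbf 1]$. Since $H$ is symmetric, it is at most $n\mathrm e^{T\eta(H)}$. Hence $\lambda_1\le\eta(H)$.

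**Step 3: splitting the quadratic form.** The matrix $H$ is Metzler, so it has a nonnegative unit eigenvector $f=(f_i)_{i=1}^n$ for $\eta(H)$, with $f_i\in\mathcal H$. We omit tensor products with the identity. Put

$$
\nu=\langle f,Nf\rangle,\qquad \sigma_{ij}=\sqrt{\mathrm e\beta_i\beta_jV_{ij}},\qquad \sigma^2=\mathrm e\bar\beta^2/4,\qquad g_j=\sum_i\sigma_{ij}C_{ij}^\top f_i.
$$

Then $\sigma_{ij}\le\sigma$, and

$$
\eta(H)=\langle f,\bar Mf\rangle+2\langle f,g\rangle+\sum_\ell b_\ell(\alpha_\ell-\bar a_\ell)\langle f,(K_\ell\otimes N_\ell)f\rangle-\frac\nu\tau. \tag{18}
$$

On $\mathbb R^n\otimes\psi_F$, the operator in the third term has Frobenius norm at most $\mathrm e\bar\beta\sqrt{2|F|}$. By Jensen's inequality, that term is at most

$$
\mathrm e\bar\beta\sqrt{2\nu}\le\frac\nu{2\tau}+\mathrm e^2\bar\beta^2\tau. \tag{19}
$$

For $s>0$, let $Z=((\bar\eta+s)I-\bar M)^{-1}$. This matrix is positive definite and entrywise nonnegative, and $\|Z\|=1/s$. Diagonal conjugation preserves diagonal entries, so $\Gamma(s)=\max_i\sum_j\sigma_{ij}^2Z_{jj}$. In particular, $\Gamma$ is nonincreasing.

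Let $\Pi$ be the orthogonal projection that removes the component along $\psi_\emptyset$. Then $\Pi g=g$ and $\|\Pi f\|^2\le\min\{1,\nu\}$. From $2\langle\Pi f,g\rangle\le\langle\Pi f,Z^{-1}\Pi f\rangle+\langle g,Zg\rangle$, we obtain

$$
\langle f,\bar Mf\rangle+2\langle f,g\rangle\le\bar\eta+s\min\{1,\nu\}+\langle g,Zg\rangle. \tag{20}
$$

**Step 4: the resolvent term.** We have

$$
\langle g,Zg\rangle=\sum_{i,j,k,l}Z_{jl}\,\sigma_{ij}\sigma_{kl}\,\langle f_i,C_{ij}C_{kl}^\top f_k\rangle.
$$

For distinct edges, $C_{ij}C_{kl}^\top=C_{kl}^\top C_{ij}$. For equal edges, $C_{ij}C_{ij}^\top\le C_{ij}^\top C_{ij}+I$ entrywise. All the factors are nonnegative, so

$$
\langle g,Zg\rangle\le\sum_{i,j}\sigma_{ij}^2Z_{jj}\|f_i\|^2+\sum_{i,j}\sigma_{ij}^2Z_{ji}\langle f_i,f_j\rangle+\sum_{i,k}\langle u^{ki},Zu^{ik}\rangle,
$$

where $u^{ik}=(\sigma_{ij}C_{ij}f_k)_{j=1}^n$. The first sum is at most $\Gamma(s)$. The second is at most $\sigma^2\langle f,Zf\rangle\le\sigma^2/s$. The third is at most

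$$
\frac1s\sum_{i,k}\|u^{ik}\|^2\le\frac{\sigma^2}{s}\sum_k\sum_{i\ne j}\|C_{ij}f_k\|^2=\frac{2\sigma^2\nu}s.
$$

Combining these bounds with (18)–(20),

$$
\eta(H)\le\bar\eta+\Gamma(s)+s\min\{1,\nu\}+\frac{\sigma^2}s+\frac{2\sigma^2\nu}s+\mathrm e^2\bar\beta^2\tau-\frac\nu{2\tau}.
$$

Given $r\ge0$, choose $s=r+\frac1{4\tau}+8\sigma^2\tau$. Then

$$
s\min\{1,\nu\}\le r+8\sigma^2\tau+\frac\nu{4\tau},\qquad \frac{\sigma^2}s\le4\sigma^2\tau,\qquad\frac{2\sigma^2\nu}s\le\frac\nu{4\tau}.
$$

The terms in $\nu$ cancel. Since $12\sigma^2+\mathrm e^2\bar\beta^2=(3\mathrm e+\mathrm e^2)\bar\beta^2<16\bar\beta^2$, this proves (4).

**Step 5: the special cases.** The bound $Z_{jj}\le1/s$ gives $\Gamma(s)\le \mathrm e\Delta_2/s$. Taking $r=0$ or $r=\sqrt{\mathrm e\Delta_2}$, and using $4\mathrm e<11$, proves (5).

In the regular homogeneous case, $\bar\eta=\beta d-\delta$ and $(\bar A^k)_{jj}\le d^{k-1}$ for $k\ge1$. The Neumann series gives $Z_{jj}\le(1+\beta/s)/(\beta d+s)$. Hence $\Gamma(s)\le \mathrm e\beta(1+\beta/s)$, and taking $r=0$ proves (6). ∎

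### 5.4 Proof of Proposition 3.5

Changing $\delta$ shifts $\lambda$ and $\bar\eta$ equally. After such a shift and a rescaling of time, we may take $\delta=0$ and $\beta=1$. Then $\Phi_{oo}(t)\ge1$ for every node $o$.

**(a)** Take $C=8000$ and $k=\lfloor\min\{\tau,\sqrt{\log n}\}/20\rfloor\ge400$. Let $h$ be the least integer such that $N=k^h\ge3\mathrm e^{k^2}$. Then $\log N\le1.01k^2$ and $h\le k^2/5$.

Form a complete $k$-ary tree of depth $h$ with root $o$, whose links are permanently present in both directions. Make each of its $N$ leaves a member of its own clique of $k$ nodes. Let every link inside a clique switch on and off at rate $1/(2\tau)$. This uses at most $(k+1)N\le n$ nodes, and we leave the remaining nodes isolated. The network has memory time $\tau$. The adjacency matrix of the tree has norm at most $2\sqrt k$, so

$$
\bar\mu=\bar\eta\le\tfrac12(k-1)+2\sqrt k\le0.6k.
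$$

Put $T=\tau/2\ge10k$. A clique link is present throughout $[0,T]$ with probability $\frac12\mathrm e^{-1/4}>\mathrm e^{-1}$. Each clique has fewer than $k^2$ links, whether arcs or edges. So, with probability at least $1-\mathrm e^{-3}>0.95$, some clique is complete throughout $[0,T]$.

On this event, consider the paths that go from $o$ to the leaf of that clique in time $h/k$, stay in the clique, and return to $o$ during the final time $h/k$. Each journey contributes at least $(h/k)^h/h!\ge1/N$. The stay contributes at least $k^{-1}\exp((k-1)(T-2h/k))$. Therefore

$$
\log\Phi_{oo}(T)\ge(k-1)T-2h-2\log N-\log k\ge(k-1)T-3k^2\ge(0.7k-1)T.
$$

Lemma 5.1 gives $\lambda\ge0.95(0.7k-1)\ge0.66k$. Thus $\lambda-\bar\eta\ge0.06k$, which proves (a).

**(b)** Let $o$ be the center, and let $S$ be the number of edges present throughout $[0,\tau]$. Then $\Phi_{oo}(\tau)\ge\cosh(\tau\sqrt S)$. The variable $S$ is binomial with mean at least $d/\mathrm e$. Its median is therefore at least $\lfloor d/\mathrm e\rfloor\ge d/6$. Since $\log\cosh x\ge\frac13\min\{x^2,x\}$ for $x\ge0$, Lemma 5.1 gives

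$$
\lambda\ge\tfrac1{36}\min\{d\tau,\sqrt d\}.
$$

Finally, $\Delta_2\le d$ and $\bar\eta=d/\sqrt N$. ∎

## 6 Conclusion and Discussion

For independent aggregated-Markov links with a bounded memory time, the margin needed to infer stability from the averaged network can be bounded without reference to the number of nodes. With independent arcs it is also free of the degrees, and a margin of order $\bar\beta\sqrt{\log n}$ suffices for every switching law. With undirected edges a variance term remains, and stars show that it cannot be removed in general.

Several questions are left open. For directed networks, our matching lower bound concerns the moment exponents of two-state links, and we have not proved a comparable lower bound on $\lambda$ for every switching law. We have not optimized the numerical constants or treated the discrete-time model of [1]. Links that are correlated through the activity of their endpoints also fall outside the present arguments.
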